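\documentclass{svjour3}
\smartqed
\usepackage{amsmath,amssymb,mathrsfs,stmaryrd}

\newcommand{\E}{\mathscr{E}}
\newcommand{\T}{\mathscr{T}}
\newcommand{\Z}{\mathscr{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\Uad}{\mathbb{U}_{\textup{ad}}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\uT}{\bar u_\T}
\newcommand{\yT}{\bar y_\T}
\newcommand{\pT}{\bar p_\T}
\newcommand{\wT}{\bar w_\T}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}

\begin{document}

\title{A sharp logarithm in maximum--norm error estimates for piecewise linear optimal controls}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We determine how large the control indicator of a max-norm error estimator for a box-constrained, linear--quadratic elliptic control problem can be. On every conforming simplicial mesh it is bounded by the scaled gradient of the discrete adjoint state times a logarithm, which on shape regular meshes is $1+\log(h/h_{\min})$. In two dimensions the logarithm is superfluous. In three dimensions it is attained for every problem on a convex polyhedron that has bounded data and a regular free boundary point. For each such problem there are shape regular meshes with $h\to0$ on which the state and the adjoint state converge uniformly, faster than $h$, while the piecewise linear control does not converge uniformly.
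\keywords{Optimal control \and Control constraints \and Maximum--norm \and Lower bounds \and Graded meshes}
\subclass{49M25 \and 65N15 \and 65N30 \and 65N50}
\end{abstract}

\section{Introduction}
\label{sec:intro}

Fix a bounded Lipschitz polytope $\Omega\subset\R^d$ with $d\in\{2,3\}$, functions $f,y_\Omega\in L^2(\Omega)$, a parameter $\lambda>0$, and bounds $a<b$ with $a\le0\le b$. We are concerned with the problem
\begin{equation}\label{eq:min}
 \min\ \frac12\|y-y_\Omega\|_{L^2(\Omega)}^2+\frac\lambda2\|u\|_{L^2(\Omega)}^2,
\end{equation}
where the state $y$ and the control $u$ satisfy
\begin{equation}\label{eq:state}
 -\Delta y=f+u\ \text{ in }\Omega,\quad y=0\ \text{ on }\partial\Omega,
 \quad u\in\Uad:=\{v\in L^2(\Omega):a\le v\le b\}.
\end{equation}
The state, the adjoint state and the control are all approximated by continuous piecewise linear functions on a mesh $\T$.

For this scheme, Allendes, Ot\'arola, Rankin and Salgado \cite{AORS} constructed a max-norm error estimator on shape regular meshes. It is efficient up to data oscillation and reliable up to a factor $\ell_\T=|\log h_{\min}|$. Its state and adjoint contributions, $\E_y$ and $\E_p$, are residuals weighted by powers of the mesh size. The control contribution $\E_u$ carries no such weight: it is the distance between the discrete control and the pointwise projection of $-\pT/\lambda$ onto $[a,b]$. Two improvements of the theory suggest themselves. One is to bound $\E_u$ by the explicit first order quantity $\eta=\lambda^{-1}\max_Th_T\|\nabla\pT\|_{L^\infty(T)}$. The other is to show that the control converges uniformly whenever the adjoint state does and $h\to0$.

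We find out how far both are possible. For shape regular meshes, with $L=1+\log(h/h_{\min})$, our results are as follows.
\begin{enumerate}
\item[(i)] We have $\E_u\lesssim L\eta$. If the adjoint state $\bar p$ is Lipschitz, then
\begin{equation}\label{eq:intro}
 \|\bar u-\uT\|_{L^\infty(\Omega)}\lesssim\|\bar p-\pT\|_{L^\infty(\Omega)}+\min\{1,hL\}.
\end{equation}
The factor $L$ can be dropped if $d=2$. It is also absent from the $L^q$ version of the first bound for every finite $q\ge2$ (Theorem~\ref{th:upper} and Corollary~\ref{co:upper}).
\item[(ii)] Let $d=3$, let $\Omega$ be convex and $f,y_\Omega$ bounded, and suppose that $-\bar p/\lambda$ crosses $a$ or $b$ with nonzero gradient somewhere in $\Omega$. For \emph{every} such problem, and throughout the range $1\lesssim L\lesssim1/h$, there are meshes with $O(h^{-3})$ elements on which $\E_u$ and the control error are of exact order $hL$. On the same meshes $\eta=O(h)$, while $\E_y$, $\E_p$ and the state and adjoint errors are $o(h)$ (Theorem~\ref{th:lower}).
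\end{enumerate}
Statement (ii) is the main result. With $L\approx1/h$ it shows that a local, shape regular refinement of a quasi-uniform mesh can raise the control error from $O(h)$ to order one.

The closest earlier work is that of Meyer and R\"osch \cite{MR}, who proved first order max-norm convergence of piecewise linear controls in two dimensions. Our argument for $d=2$ uses their idea, the weak diagonal dominance of the mass matrix, which fails for $d=3$. For estimates in $L^2$ see \cite{BV,Casas}. Logarithms are known to be necessary in max-norm estimates for the Poisson problem \cite{DK,Kopteva}, but those come from the Green's function and multiply second order terms. Ours comes from the mass matrix and the constraints.

We borrow two further ideas from the theory of the linear $L^2$-projection: its exponential decay across layers of elements \cite{DDW,CT,BY,DST}, and the concentric nested cells with which Oswald \cite{Oswald} showed that it has no mesh independent bound in $L^\infty$. Instability of the linear projection does not by itself say anything about the control, because the function being projected, $-\pT/\lambda$, already lies in the finite element space. The error has to be created at the free boundary and carried away from it before it can be amplified. To the best of our knowledge, neither \eqref{eq:intro} in three dimensions nor a matching lower bound has appeared before.

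\section{Notation}
\label{sec:notation}

All meshes are conforming and simplicial. With $h_T=\diam(T)$, we set
\[
 h_\T=\max_{T\in\T}h_T,\qquad \ell_\T=\Big|\log\min_{T\in\T}h_T\Big|,\qquad
 L_\T=1+\log\frac{h_\T^d}{\min_{T\in\T}|T|}.
\]
In a shape regular family, $L_\T\approx1+\log(h_\T/\min_Th_T)\lesssim\max\{1,\ell_\T\}$. The constants hidden in $\lesssim$ and $\approx$ may depend on the data of \eqref{eq:min}--\eqref{eq:state}, including $\lambda$, and on shape regularity where it is assumed. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $L^2(\Omega)$, and $\|\cdot\|_\infty$ for the norm of $L^\infty(\Omega)$.

The space $\V(\T)$ consists of the continuous piecewise linear functions that vanish on $\partial\Omega$, and $\Uad(\T)=\Uad\cap\V(\T)$. The hat function of a vertex $z$ is $\phi_z$, and $I_\T$ is the Lagrange interpolation operator. Distances between vertices, written $\dist(z,z')$, are measured in the edge graph of $\T$. If $v$ is affine on $T$ with vertex values $v_i$, then
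\begin{equation}\label{eq:mass}
 \int_Tv^2=\frac{|T|}{(d+1)(d+2)}\Big(\sum_iv_i^2+\Big(\sum_iv_i\Big)^2\Big).
\end{equation}
The last factor lies between $\sum_iv_i^2$ and $(d+2)\sum_iv_i^2$.

\section{Optimal control problem}
\label{sec:ocp}

Let $S:L^2(\Omega)\to H^1_0(\Omega)\cap C(\bar\Omega)$ be the inverse of the Dirichlet Laplacian, let $S_\T$ be its Galerkin approximation in $\V(\T)$, and let $\Pi(s)=\min\{b,\max\{a,s\}\}$. The optimal triple is characterized by
\[
 \bar y=S(f+\bar u),\qquad\bar p=S(\bar y-y_\Omega),\qquad
 \bar u=\Pi(\bar w),\quad\text{where }\bar w:=-\bar p/\lambda.
\]
The scheme of \cite{AORS} determines $\uT\in\Uad(\T)$, $\yT=S_\T(f+\uT)$ and $\pT=S_\T(\yT-y_\Omega)$ through
\begin{equation}\label{eq:VI}
 (\uT-\wT,v-\uT)\ge0\quad\forall v\in\Uad(\T),\qquad\text{where }\wT:=-\pT/\lambda.
\end{equation}
In other words, $\uT$ is the $L^2$-projection of $\wT$ onto $\Uad(\T)$. We denote the errors by $e_y=\bar y-\yT$, $e_p=\bar p-\pT$ and $e_u=\bar u-\uT$, and we put
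\[
 \tilde u=\Pi(\wT),\qquad r=\uT-\wT\in\V(\T),\qquad
 \eta=\max_{T\in\T}h_T\|\nabla\wT\|_{L^\infty(T)}.
\]
The three contributions to the estimator of \cite{AORS} are $\E_u=\|\tilde u-\uT\|_\infty$ and
\begin{align*}
 \E_y&=\max_{T\in\T}\Big(h_T^{2-d/2}\|f+\uT\|_{L^2(T)}
 +h_T\|\llbracket\nabla\yT\cdot\nu\rrbracket\|_{L^\infty(\partial T\setminus\partial\Omega)}\Big),\\
 \E_p&=\max_{T\in\T}\Big(h_T^{2-d/2}\|\yT-y_\Omega\|_{L^2(T)}
 +h_T\|\llbracket\nabla\pT\cdot\nu\rrbracket\|_{L^\infty(\partial T\setminus\partial\Omega)}\Big),
\end{align*}
where the brackets denote the jump of the normal derivative. For shape regular meshes, the proof of \cite[Theorem 1]{AORS} gives
\begin{equation}\label{eq:rel}
 \|e_y\|_\infty+\|e_p\|_\infty+\|e_u\|_\infty\lesssim\max\{1,\ell_\T\}(\E_y+\E_p)+\E_u.
\end{equation}
If in addition $f,y_\Omega\in L^\infty(\Omega)$, the data oscillation is $O(h_\T^2)$, and \cite[Lemmas 1 and 2]{AORS} give
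\begin{equation}\label{eq:eff}
 \E_y+\E_p\lesssim\|e_y\|_\infty+\|e_p\|_\infty+h_\T^2.
\end{equation}

We call a vertex $z$ \emph{infeasible} if $\wT(z)\notin[a,b]$, and \emph{active} if $\uT(z)\in\{a,b\}$. By \eqref{eq:VI}, $(r,\phi_z)=0$ at every inactive interior vertex. More generally, varying the value at one interior vertex $z$ in \eqref{eq:VI} yields
\begin{equation}\label{eq:nodal}
 \uT(z)=\Pi\Big(\wT(z)-\sum_{\dist(z,z')=1}P_{zz'}\,r(z')\Big),\qquad
 P_{zz'}=\frac{(\phi_z,\phi_{z'})}{(\phi_z,\phi_z)}>0.
\end{equation}
By \eqref{eq:mass}, the weights in this sum add up to $d/2$ on every mesh.

\section{Analysis of the control indicator: upper bounds}
\label{sec:upper}

Shape regularity is not assumed in this section unless it is mentioned. Define
\[
 \omega_m=\max\{|\wT(z)-\wT(z')|:\dist(z,z')\le m\}\le m\eta,
 \qquad v_\T=\uT-I_\T\tilde u.
\]
At feasible vertices $v_\T=r$. On each element, $\tilde u$ and $I_\T\tilde u$ take values in a common interval of length $\omega_1$, so
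\begin{equation}\label{eq:interp}
 |\tilde u-\uT|\le\omega_1+|v_\T|\quad\text{in }\Omega.
\end{equation}
Let $\Omega_c$ be the union of the \emph{cut} elements, namely those on which $\tilde u$ is not affine.

Our first lemma says that the constraint limits the error near the infeasible vertices.

\begin{lemma}[one-sided bound]\label{le:onesided}
At every interior vertex $z$,
\begin{equation}\label{eq:onesided}
 0\le b-\uT(z)\le\tfrac52M,\qquad M:=\max_{\dist(z,z')\le1}(b-\wT(z'))_+.
\end{equation}
If an infeasible vertex lies within distance $m$ of a vertex $z$, then $|v_\T(z)|\le\frac52\omega_{m+1}$.
\end{lemma}
\begin{proof}
Since $\uT\le b$, we have $r(z')\le M$ at the neighbors of $z$. The argument of $\Pi$ in \eqref{eq:nodal} is therefore at least $b-(1+d/2)M$, which proves \eqref{eq:onesided}.

For the second claim we may take $z$ interior, because $v_\T=0$ on $\partial\Omega$. By symmetry we may assume that $\wT>b$ at the infeasible vertex. Then $M\le\omega_{m+1}$, and both $\uT(z)$ and $\tilde u(z)$ lie in $[b-\frac52M,b]$.
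\qed
\end{proof}

\begin{lemma}[decay across a layer]\label{le:decay}
Let $N$ be a set of feasible vertices. Let $D$ be the union of the elements with all vertices in $N$, and $D^+$ the union of those with at least one vertex in $N$. Then
\[
 \|r\|_{L^2(D)}^2\le\tfrac34\|r\|_{L^2(D^+)}^2.
\]
\end{lemma}
\begin{proof}
Let $r_N=\sum_{z\in N}r(z)\phi_z$. The function $\uT-r_N$ equals $\wT$ on $N$ and $\uT$ at the other vertices. It thus belongs to $\Uad(\T)$, and \eqref{eq:VI} gives $(r,r_N)\le0$. Now $r_N=r$ on $D$ and $r_N=0$ outside $D^+$. By \eqref{eq:mass}, $\|r_N\|_{L^2(T)}\le\sqrt{d+2}\,\|r\|_{L^2(T)}$ for all $T$. Hence $\|r\|^2_{L^2(D)}\le3\|r\|^2_{L^2(D^+\setminus D)}$, which is equivalent to the claim.
\qed
\end{proof}

\begin{lemma}[$L^2$ bound]\label{le:L2}
We have
\[
 \|\tilde u-\uT\|^2\le\sum_{T\subset\Omega_c}h_T^2\|\nabla\wT\|_{L^2(T)}^2\le\eta^2|\Omega_c|.
\]
\end{lemma}
\begin{proof}
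The functions $\tilde u$ and $\uT$ are the projections of $\wT$ onto $\Uad$ and $\Uad(\T)$, respectively. Therefore
\[
 \|\uT-\tilde u\|^2+\|\tilde u-\wT\|^2\le\|\uT-\wT\|^2\le\|I_\T\tilde u-\wT\|^2.
\]
Outside $\Omega_c$ we have $I_\T\tilde u=\tilde u$. On a cut element $T$ the function $\wT$ takes the value $a$ or $b$. Thus $|I_\T\tilde u-\wT|\le h_T|\nabla\wT|$ at the vertices of $T$, and hence on all of $T$.
\qed
\end{proof}

\begin{theorem}[upper bounds for $\E_u$]\label{th:upper}
There are absolute constants $c,C>0$ such that, on every conforming simplicial mesh,
\begin{equation}\label{eq:upper}
 \E_u\le4\omega_m\le4m\eta,\qquad\text{with $m=2$ if $d=2$, and some $m\le CL_\T$ if $d=3$}.
\end{equation}
Moreover, for all $\tau\ge1$ and $2\le q<\infty$,
\begin{equation}\label{eq:tail}
 \big|\{|\tilde u-\uT|>\tau\eta\}\big|\le Ce^{-c\tau}|\Omega_c|,
 \qquad\|\tilde u-\uT\|_{L^q(\Omega)}\le Cq\,\eta\,|\Omega_c|^{1/q}.
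\end{equation}
\end{theorem}
\begin{proof}
If all vertices are feasible, then $\uT=\wT=\tilde u$. We therefore assume that some vertex is infeasible, so that $\eta>0$. Let $A=\|v_\T\|_\infty$. By \eqref{eq:interp}, the bound \eqref{eq:upper} is clear if $A=0$, and in the first two steps we assume $A>0$.

\medskip\noindent\framebox{Step 1.} Let $d=2$. Suppose that $|v_\T(z)|=A$ and that $z$ and its neighbors are feasible. As $\Pi$ is nonexpansive, \eqref{eq:nodal} gives
\[
 A=|r(z)|\le\sum_{\dist(z,z')=1}P_{zz'}|r(z')|\le A,
\]
so $|v_\T|=A$ at all neighbors of $z$. This cannot propagate to $\partial\Omega$, where $v_\T=0$. Hence $A$ is attained within distance one of an infeasible vertex. Lemma~\ref{le:onesided} and \eqref{eq:interp} yield $\E_u\le4\omega_2$.

\medskip\noindent\framebox{Step 2.} Let $d=3$ and $|v_\T(z)|=A$. Suppose that all vertices within distance $n\ge1$ of $z$ are feasible. Let $D_j$ be the union of the elements whose vertices all lie within distance $j$ of $z$. Lemma~\ref{le:decay} gives $\|r\|^2_{L^2(D_j)}\le\frac34\|r\|^2_{L^2(D_{j+1})}$ for $j\le n$. The set $D_1$ contains the elements around $z$. The set $D_n$ lies in a cube of side $2nh_\T$, and $r=v_\T$ on it. With \eqref{eq:mass} we obtain
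\[
 \frac{A^2}{20}\min_{T\in\T}|T|\le\|r\|_{L^2(D_1)}^2
 \le\Big(\frac34\Big)^{n-1}\|r\|_{L^2(D_n)}^2
 \le\Big(\frac34\Big)^{n-1}A^2(2nh_\T)^3.
\]
This is false for $n=\lceil C_0L_\T\rceil$ if the absolute constant $C_0$ is large enough. For this $n$ an infeasible vertex lies within distance $n$ of $z$. Lemma~\ref{le:onesided} and \eqref{eq:interp} yield $\E_u\le4\omega_{n+1}$.

\medskip\noindent\framebox{Step 3.} For $j\ge1$, let $G_j$ be the union of the elements whose vertices all have distance at least $j$ from every infeasible vertex. On $G_1$ we have $\tilde u=\wT$, that is, $r=\uT-\tilde u$. Lemmas~\ref{le:decay} and~\ref{le:L2} imply
\[
 \|\tilde u-\uT\|_{L^2(G_j)}^2\le(3/4)^{j-1}\eta^2|\Omega_c|.
\]
Every vertex of an element outside $G_j$ is within distance $j$ of an infeasible vertex. On such an element, Lemma~\ref{le:onesided} and \eqref{eq:interp} give
\[
 |\tilde u-\uT|\le\eta+\tfrac52(j+1)\eta\le6j\eta.
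\]
With $F=|\tilde u-\uT|/\eta$, Chebyshev's inequality now gives $|\{F>6j\}|\le(3/4)^{j-1}|\Omega_c|$. Lemma~\ref{le:L2} also gives $|\{F>1\}|\le|\Omega_c|$, and the first bound in \eqref{eq:tail} follows. The second follows from
\[
 \int_\Omega F^q\le\int_\Omega F^2+q\int_1^\infty\tau^{q-1}|\{F>\tau\}|\,d\tau
 \le\big(1+Cc^{-q}\Gamma(q+1)\big)|\Omega_c|
\]
after enlarging $C$.
\qed
\end{proof}

\begin{corollary}[error estimates]\label{co:upper}
On shape regular meshes,
\begin{equation}\label{eq:apost}
 \|e_y\|_\infty+\|e_p\|_\infty+\|e_u\|_\infty\lesssim\max\{1,\ell_\T\}(\E_y+\E_p)+L_\T\,\eta.
\end{equation}
If $\bar p$ is Lipschitz, then on every mesh
\begin{equation}\label{eq:apriori}
 \|e_u\|_\infty+\E_u\lesssim\|e_p\|_\infty+\min\{1,h_\T L_\T\}.
\end{equation}
For $d=2$, both estimates hold with $1$ in place of $L_\T$.
\end{corollary}
\begin{proof}
The first estimate combines \eqref{eq:rel} and \eqref{eq:upper}. For the second, insert $\omega_m\lesssim mh_\T+\|e_p\|_\infty$ in \eqref{eq:upper}, and use $\E_u\le b-a$ and $\|e_u\|_\infty\le\lambda^{-1}\|e_p\|_\infty+\E_u$.
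\qed
\end{proof}

\section{Analysis of the control indicator: sharpness}
\label{sec:lower}

From now on $d=3$. We first describe a refinement of a single tetrahedron that amplifies $r$ but does no harm to the Galerkin approximation of the Laplacian.

Let $K$ have vertices $v_1,\dots,v_4$, and place the origin at its barycenter. Put $t=1/16$ and $K_j=(-t)^jK$. Since $t<1/3$, $K_{j+1}$ lies in the interior of $K_j$. Consider the tetrahedra
\[
 T_c=\conv\{c_1v_1,\dots,c_4v_4\},\qquad c\in\{1,-t\}^4,\quad c\ne(1,1,1,1).
\]
Computing the determinant of the barycentric coordinates gives $|T_c|=\frac14|\sum_i\prod_{j\ne i}c_j|\,|K|$. According as one, two, three or four of the $c_i$ equal $-t$, we find
\begin{equation}\label{eq:vol}
 \frac{|T_c|}{|K|}=\frac{1-3t}4,\qquad\frac{t(1-t)}2,\qquad\frac{t^2(3-t)}4,\qquad t^3.
\end{equation}

These fifteen tetrahedra form a conforming mesh of $K$. Indeed, the vectors $\hat v_i=(v_i,1)\in\R^4$ are linearly independent. The convex hull of the eight points $\hat v_i$, $-t\hat v_i$ is thus a cross-polytope, with the sixteen facets $\conv\{c_1\hat v_1,\dots,c_4\hat v_4\}$. Its projection to $\R^3$ is $K$, which is also the projection of its top facet. By \eqref{eq:vol} no facet is vertical. The other fifteen facets therefore form its lower boundary, and they project onto the $T_c$.

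One of the $T_c$ is $K_1$. Applying the subdivision successively to $K_0,\dots,K_{J-1}$, we obtain a mesh $\T^J(K)$ with $14J+1$ elements; we set $\T^0(K)=\{K\}$. No vertex is added on $\partial K$. Each new element is homothetic to one of the $T_c$, so shape regularity does not deteriorate as $J$ grows.

A continuous function that is piecewise linear over $\T^J(K)$ will be called \emph{balanced} if it is $L^2(K)$-orthogonal to all such functions that vanish on $\partial K$.

\begin{lemma}[amplification]\label{le:amp}
For each $J\ge0$ there are $\alpha_J\in[\frac12,1]$ and $\beta_J\in[\frac3{16},\frac98]$ with the following property. Let $\psi$ be balanced, let $s=\sum_i\psi(v_i)$, and let $\Phi_i$ be the barycentric coordinate of $v_i$ in $K$. Then
\begin{equation}\label{eq:condensed}
 \int_K\psi\,\Phi_i=\frac{|K|}{20}\big(\alpha_J\psi(v_i)+\beta_Js\big).
\end{equation}
Moreover, $|\psi(z)|\ge(9/8)^J|s|/4$ at some vertex $z$ of $K_J$.
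\end{lemma}
\begin{proof}
For $\xi\in\R^4$, let $H\xi$ be the unique balanced function with the values $\xi_i$ at the $v_i$. It has the least $L^2(K)$ norm among the piecewise linear functions with these values. The $24$ linear maps that permute the $v_i$ preserve both volume and the mesh. Hence there are numbers $\alpha_J,\beta_J$, independent of $K$ by affine invariance, such that
\[
 \frac{20}{|K|}\int_KH\xi\,H\xi'=\alpha_J\,\xi\cdot\xi'
 +\beta_J\Big(\sum_i\xi_i\Big)\Big(\sum_i\xi_i'\Big).
\]
If $\xi'$ is the $i$th unit vector, then $\Phi_i-H\xi'$ vanishes on $\partial K$. This proves \eqref{eq:condensed}. By \eqref{eq:mass} we have $\alpha_0=\beta_0=1$, so let $J\ge1$.

\medskip\noindent\framebox{Step 1.} Take $\xi\neq0$ with $\sum_i\xi_i=0$. Comparison of $H\xi$ with the affine function with values $\xi_i$ gives $\alpha_J\le1$. Each $v_i$ belongs to three elements of volume $(1-3t)|K|/4$. By \eqref{eq:mass}, $\alpha_J\ge3(1-3t)/4>1/2$.

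\medskip\noindent\framebox{Step 2.} Let $\chi=H(1,1,1,1)$ and
\[
 \gamma_J=\frac{20}{|K|}\int_K\chi^2=4\alpha_J+16\beta_J.
\]
Comparison with the constant function shows that $0\le\gamma_J\le20=\gamma_0$. By symmetry, $\chi$ takes a single value $x_j$ at the vertices of $K_j$.

A piecewise linear function with value $1$ at the vertices of $K_0$ and value $x$ at those of $K_1$ has, by \eqref{eq:mass} and \eqref{eq:vol}, a squared $L^2(K_0\setminus K_1)$ norm equal to $|K|/20$ times
\begin{multline*}
 (1-3t)(12+6x+2x^2)+3t(1-t)(6+8x+6x^2)+t^2(3-t)(2+6x+12x^2)\\
 =\frac{44350+26010\,x+11540\,x^2}{4096}.
\end{multline*}
The mesh of $K_1$ is $\T^{J-1}(K_1)$, and $|K_1|=|K|/4096$. The minimality of $\chi$ thus gives
\[
 4096\,\gamma_J=\min_{x\in\R}\big(44350+26010\,x+(11540+\gamma_{J-1})x^2\big),
\]
and the minimum is attained at $x_1$. Consequently
\[
 |x_1|=\frac{13005}{11540+\gamma_{J-1}}\ge\frac{13005}{11560}=\frac98,
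 \qquad
 \gamma_J\ge\frac1{4096}\Big(44350-\frac{13005^2}{11540}\Big)>7.
\]
Together with Step 1, this yields $\beta_J=(\gamma_J-4\alpha_J)/16\in[\frac3{16},\frac98]$.

\medskip\noindent\framebox{Step 3.} The restriction of $\chi$ to each $K_j$ is again balanced and symmetric. Step 2 therefore gives $|x_{j+1}|\ge\frac98|x_j|$ for all $j<J$. The average of $\psi$ over the $24$ symmetries is $(s/4)\chi$. Hence the mean of $\psi$ over the vertices of $K_J$ is $sx_J/4$, which proves the last assertion.
\qed
\end{proof}

To control the state and the adjoint state we use three known facts for a convex polyhedron $\Omega$.
\begin{itemize}
\item $\|Sg\|_\infty\lesssim\|Sg\|_{H^2(\Omega)}\lesssim\|g\|$.
\item There is $\sigma_0\in(0,1)$ such that $\|Sg\|_{C^{1,\sigma_0}(\bar\Omega)}\lesssim\|g\|_\infty$. This follows by integrating the estimate
\[
 |\nabla_xG(x,\xi)-\nabla_xG(x',\xi)|\lesssim|x-x'|^{\sigma_0}
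 \big(|x-\xi|^{-2-\sigma_0}+|x'-\xi|^{-2-\sigma_0}\big)
\]
for the Green's function \cite{GLRS}.
\item On shape regular, quasi-uniform meshes $\T_h$ of small size $h$, the Ritz projection satisfies $\|R_hv\|_\infty\lesssim|\log h|\,\|v\|_\infty$ for $v\in H^1_0(\Omega)\cap C(\bar\Omega)$ \cite{LV}.
\end{itemize}
Set $\sigma=\sigma_0/2<1/2$. The last two facts and Lagrange interpolation give
\begin{equation}\label{eq:ritz}
 \|(S-S_{\T_h})g\|_\infty\lesssim h^{1+\sigma}\|g\|_\infty.
\end{equation}

\begin{lemma}[accuracy of the state and the adjoint state]\label{le:states}
Let $\Omega$ be convex, let $f,y_\Omega\in L^\infty(\Omega)$, and let $\T_h$ be as in \eqref{eq:ritz}. Let $\T$ arise from $\T_h$ by replacing every element $K$ of a subset $\Z\subset\T_h$ with $\T^J(K)$. Then
\begin{equation}\label{eq:states}
 \|e_y\|_\infty+\|e_p\|_\infty+\E_y+\E_p\lesssim h^{1+\sigma},\qquad\eta\lesssim h,
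\end{equation}
with constants that do not depend on $h$, $\Z$ or $J$.
\end{lemma}
\begin{proof}
The proof has three steps.

\medskip\noindent\framebox{Step 1.} We show that \eqref{eq:ritz} holds for $\T$. For $K\in\Z$ and $1\le j\le J$, let $W_{K,j}$ be spanned by the four hat functions of $\T^j(K)$ at the vertices of $K_j$. Then $\V(\T)$ is the direct sum of $\V(\T_h)$ and the spaces $W_{K,j}$.

This sum is orthogonal for $(\nabla\cdot,\nabla\cdot)$. Indeed, the members of $W_{K,j}$ belong to $H^1_0(K_{j-1})$, whereas those of $\V(\T_h)$ and of $W_{K,i}$, $i<j$, are affine on $K_{j-1}$. Therefore
\[
 S_\T g=S_{\T_h}g+\sum_{K\in\Z}\sum_{j=1}^J\psi_{K,j},
\]
where $\psi_{K,j}$ is the Galerkin solution in $W_{K,j}$. With $\varrho=t^{j-1}h$, scaling gives
\[
 \varrho\|\psi_{K,j}\|_\infty^2\lesssim\|\nabla\psi_{K,j}\|^2=(g,\psi_{K,j})
 \lesssim\varrho^3\|g\|_\infty\|\psi_{K,j}\|_\infty.
\]
Summing the geometric series in each $K$, we get $\|(S_\T-S_{\T_h})g\|_\infty\lesssim h^2\|g\|_\infty$, as required.

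Now let $\hat y=S(f+\uT)$ and $\hat p=S(\yT-y_\Omega)$. Since $\uT$ is uniformly bounded, so is $\yT$, and
\begin{equation}\label{eq:hats}
 \|\hat y-\yT\|_\infty+\|\hat p-\pT\|_\infty\lesssim h^{1+\sigma}.
\end{equation}

\medskip\noindent\framebox{Step 2.} Let $X=\|\tilde u-\uT\|$. We follow the stability argument of \cite{AORS}. As $\Pi$ is monotone and nonexpansive, $\lambda\|\bar u-\tilde u\|^2\le(e_p,\tilde u-\bar u)$. Moreover,
\[
 e_p=S^2(\bar u-\tilde u)+S^2(\tilde u-\uT)+S(\hat y-\yT)+(\hat p-\pT).
\]
The first term contributes $-\|S(\bar u-\tilde u)\|^2\le0$ to the inner product. By \eqref{eq:hats} it follows that $\|e_u\|\lesssim X+h^{1+\sigma}$. Since $e_y=Se_u+\hat y-\yT$ and $e_p=Se_y+\hat p-\pT$, we obtain
\begin{equation}\label{eq:X}
 \|e_y\|_\infty+\|e_p\|_\infty\lesssim X+h^{1+\sigma}.
\end{equation}

\medskip\noindent\framebox{Step 3.} Lemma~\ref{le:L2} and the energy bound $\|\nabla\wT\|\lesssim1$ give $X\lesssim h$. By \eqref{eq:X}, C\'ea's lemma and $\V(\T_h)\subset\V(\T)$,
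\[
 \|\bar w-\wT\|_\infty+\|\nabla(\bar w-\wT)\|\lesssim h.
\]
The function $\bar w$ is Lipschitz, so $\wT$ varies by $O(h)$ on each element, and shape regularity gives $\eta\lesssim h$. For the same reason,
\[
 \Omega_c\subset\{|\bar w-a|\le Ch\}\cup\{|\bar w-b|\le Ch\}.
\]
For an interval $I$, let $F_I$ be the primitive of its indicator function with $F_I(0)=0$. Then
\[
 \int_{\{\bar w\in I\}}|\nabla\bar w|^2=(-\Delta\bar w,F_I(\bar w))\le|I|\,\|\Delta\bar w\|_{L^1(\Omega)}.
\]
Hence $\|\nabla\wT\|_{L^2(\Omega_c)}^2\lesssim h$, and Lemma~\ref{le:L2} now gives $X\lesssim h^{3/2}$. We conclude with \eqref{eq:X} and \eqref{eq:eff}.
\qed
\end{proof}

We can now prove the main result.

\begin{theorem}[sharpness of the logarithm]\label{th:lower}
Let $\Omega\subset\R^3$ be a convex polyhedron and $f,y_\Omega\in L^\infty(\Omega)$. Assume that the free boundary has a regular point, that is,
\begin{equation}\label{eq:regular}
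 \bar w(x_0)\in\{a,b\}\quad\text{and}\quad\nabla\bar w(x_0)\ne0\qquad\text{for some }x_0\in\Omega.
\end{equation}
Then there are $h_0>0$ and a shape regular family of meshes $\T=\T(h,\Lambda)$, indexed by $0<h\le h_0$ and $1\le\Lambda\le1/h$, such that
\[
 h_\T\approx h,\qquad\#\T\approx h^{-3},\qquad L_\T\approx\Lambda,
\]
the bounds \eqref{eq:states} hold, and
\begin{equation}\label{eq:lower}
 \|\bar u-\uT\|_\infty\approx\E_u\approx h\Lambda.
\end{equation}
The constants do not depend on $h$ or $\Lambda$. Each $\T(h,\Lambda)$ refines a quasi-uniform mesh $\T_h$ on which the max-norm control error is $O(h)$.
\end{theorem}
\begin{proof}
The argument has five steps. After reversing all signs if necessary, we have $\bar w(x_0)=b$. We choose Cartesian coordinates in which $x_0=0$ and $\nabla\bar w(0)=-\mu\one$, where $\mu>0$ and $\one=(1,1,1)$.

\medskip\noindent\framebox{Step 1.} We construct $\T_h$. Choose a tetrahedron
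\[
 K^*=x^*+\{0\le x_3\le x_2\le x_1\le\rho\}\subset\Omega
\]
with the origin in its interior. Some mesh of $\Omega$ has $K^*$ as an element. To obtain one, lift the vertices of $K^*$ to height $0$ and those of $\Omega$ to height $1$, project the lower faces of their convex hull, and triangulate the resulting complex without new vertices.

Number the vertices of this mesh so that $\one\cdot x$ increases along those of $K^*$. Its $n$-fold edgewise (Freudenthal) subdivisions form a conforming, shape regular and quasi-uniform family \cite{EG}. Decreasing $h$ by at most a factor of two, we may assume that $h=\rho/n$, and we let $\T_h$ be the $n$-fold subdivision. The last assertion of the theorem follows from \eqref{eq:apriori} and Lemma~\ref{le:states} with $\Z=\emptyset$.

In $K^*$, the mesh $\T_h$ is the Kuhn triangulation of the lattice $x^*+h\mathbb Z^3$. Its elements have equal volume, and $24$ of them meet at each interior vertex $z$. The neighbors of $z$ are the points $z\pm h\epsilon$ with $\epsilon\in\{0,1\}^3\setminus\{0\}$.

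\medskip\noindent\framebox{Step 2.} We construct $\T$. Fix $R>0$ so small that the ball $B_R$ about the origin lies in $K^*$, and that in $B_R$
\begin{equation}\label{eq:taylor}
 \bar w(x)\ge\frac{a+b}2,\qquad|b-\bar w(x)-\mu\,\one\cdot x|\le\frac{\mu|x|}{14}.
\end{equation}
Put $k=14+\lfloor R\Lambda/2\rfloor$, so that $k\approx\Lambda$. For $h<R/50$ we have $(k+11)h<R$.

Choose a lattice point $z_0$ with $|z_0|\le4h$ and $-2h\le\one\cdot z_0\le-h$. For $\mathbf i\in\mathbb N_0^3$ we call $z_0+h\mathbf i$ a \emph{cone point} of \emph{level} $\one\cdot\mathbf i$. Every element that touches a cone point of level at most $k+5$ lies in $B_{(k+11)h}\subset B_R$.

Let $\Z$ consist of the elements of $\T_h$ that touch a cone point with level in $[k,k+5]$, and let $Z$ be their union. We obtain $\T$ by replacing each $K\in\Z$ with $\T^J(K)$, where $J=C_1k$. The positive integer $C_1$ will be fixed in Step 5. These meshes are conforming and uniformly shape regular, with $h_\T\approx h$. The number of added elements is $14J\,\#\Z\lesssim k^3\lesssim h^{-3}$. Since $\min_T|T|\approx t^{3J}h^3$, we have $L_\T\approx\Lambda$.

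Lemma~\ref{le:states} gives \eqref{eq:states}, and \eqref{eq:apriori} then gives the upper bounds in \eqref{eq:lower}. The lemma also allows us to choose $h_0$, independently of $k$ and $J$, so that
\begin{equation}\label{eq:close}
 \|\bar w-\wT\|_\infty\le\frac{\mu h}4\le\frac{b-a}4.
\end{equation}

\medskip\noindent\framebox{Step 3.} We record three consequences of \eqref{eq:taylor} and \eqref{eq:close}. First, $\bar w(z_0)-b\ge\mu h-4\mu h/14\ge\mu h/2$. As $\uT\le b$, this gives
\begin{equation}\label{eq:source}
 |r(z_0)|\ge\mu h/4.
\end{equation}
Second, a cone point $z$ of level $l\in[3,k+5]$ satisfies $\one\cdot z\ge(l-2)h$ and $|z|\le(l+4)h$. Hence $(a+b)/2\le\bar w(z)\le b-\mu h/2$, and so
\begin{equation}\label{eq:activecone}
 |r(z)|\ge\mu h/4\quad\text{at every active cone point $z$ with level in }[3,k+5].
\end{equation}
Third, every $x\in Z$ satisfies $\one\cdot x\ge(k-5)h$ and $|x|\le(k+11)h$. Since $k\ge14$,
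\begin{equation}\label{eq:zone}
 \frac{a+b}2\le\bar w\le b-\frac{\mu kh}2,\qquad0\le b-\wT\le C_2kh\qquad\text{in }Z,
\end{equation}
where $C_2$ depends only on $\mu$.

We claim that \emph{some vertex of $\T$ in $Z$ is active}. At such a vertex \eqref{eq:zone} gives $|\bar u-\uT|\ge\mu kh/2$, and \eqref{eq:close} then gives $\E_u\ge\mu kh/4$. The claim therefore completes the proof. In the remaining steps we suppose that it is false.

\medskip\noindent\framebox{Step 4.} We follow the disturbance \eqref{eq:source} from $z_0$ to $Z$. All new vertices are inactive by assumption, so $r$ is balanced on every $K\in\T_h$. Let $\alpha_K,\beta_K$ be the corresponding numbers from Lemma~\ref{le:amp}, with index $J$ if $K\in\Z$ and index $0$ otherwise. Let $s_K$ be the sum of the values of $r$ at the four vertices of $K$.

Let $z$ be an inactive cone point of level at most $k+5$. Its hat function in $\V(\T_h)$ is a linear combination of $\phi_z$ and of hat functions at new vertices. It is therefore orthogonal to $r$, and \eqref{eq:condensed} gives
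\begin{equation}\label{eq:stencil}
 \sum_{K\in\T_h:\ z\in K}\big(\alpha_Kr(z)+\beta_Ks_K\big)=0.
\end{equation}
This is a linear relation between the values of $r$ at $z$ and at its neighbors in $\T_h$. Each coefficient is at least $3/16$, and their sum is at most $24(1+4\cdot\frac98)=132$. Set $\kappa=\frac3{16}\cdot\frac1{132}$.

Starting from $z_0$, we construct cone points $z_i$ of increasing level with
\begin{equation}\label{eq:chain}
 |r(z_i)|\ge\kappa^i\mu h/4.
\end{equation}
Suppose that $z_i$ has level less than $k$, and let $z=z_i+h\one$. This is a cone point with level in $[3,k+2]$. There are two cases.
\begin{itemize}
\item If $z$ is active, we take $z_{i+1}=z$ and use \eqref{eq:activecone}.
\item If $z$ is inactive, we solve \eqref{eq:stencil} for $r(z_i)$. This produces a point $z_{i+1}\ne z_i$, equal or adjacent to $z$ in $\T_h$, with $|r(z_{i+1})|\ge\kappa|r(z_i)|$.
\end{itemize}
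In both cases $(z_{i+1}-z_i)/h$ is a nonzero vector in $\{0,1,2\}^3$. Thus $z_{i+1}$ is a cone point, and the level has risen by at least one and at most six. After at most $k$ steps we reach a cone point $z_*$ with level in $[k,k+5]$ and $|r(z_*)|\ge\kappa^k\mu h/4$.

\medskip\noindent\framebox{Step 5.} The point $z_*$ lies in $Z$, so it is inactive and satisfies \eqref{eq:stencil}. Since $\alpha_K\ge\frac12$ and $\beta_K\le\frac98$, some $K\ni z_*$ has $|s_K|\ge\frac49|r(z_*)|$. This element belongs to $\Z$. By Lemma~\ref{le:amp}, there is a vertex $z$ of $K_J$ with
\[
 |r(z)|\ge\Big(\frac98\Big)^{C_1k}\kappa^k\,\frac{\mu h}{36}.
\]
On the other hand, $z$ is interior to $K$, so all its neighbors in $\T$ lie in $Z$. By \eqref{eq:onesided} and \eqref{eq:zone}, both $\uT(z)$ and $\wT(z)$ lie in $[b-\frac52C_2kh,b]$. Hence $|r(z)|\le\frac52C_2kh$, and
\[
 \big((9/8)^{C_1}\kappa\big)^k\le90\,C_2k/\mu.
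\]
We fix $C_1$ so large that this fails for every $k\ge1$. The contradiction proves the claim of Step 3.
\qed
\end{proof}

\begin{corollary}[optimality of the upper bounds]\label{co:lower}
Under the assumptions of Theorem~\ref{th:lower}, the following statements hold within one shape regular family of meshes.
\begin{enumerate}
\item[(i)] For every $\varepsilon>0$ there is a sequence of meshes with $h_\T\to0$ and $h_\T L_\T\le\varepsilon$ along which $\|e_y\|_\infty+\|e_p\|_\infty$ and $\ell_\T(\E_y+\E_p)$ tend to zero, while $\|e_u\|_\infty$ and $\E_u$ stay bounded away from zero.
\item[(ii)] The factor $L_\T$ in \eqref{eq:upper}, \eqref{eq:apost} and \eqref{eq:apriori} cannot be replaced by any $o(L_\T)$.
\item[(iii)] The factor $q$ in \eqref{eq:tail} cannot be replaced by any $o(q)$.
\end{enumerate}
\end{corollary}
\begin{proof}
On $\T(h,\Lambda)$ we have $\ell_\T\lesssim\Lambda+|\log h|$. By \eqref{eq:states}, both $\|e_p\|_\infty$ and $\max\{1,\ell_\T\}(\E_y+\E_p)$ are $o(h\Lambda)$ as $h\to0$, uniformly in $\Lambda$, and $\eta\lesssim h$. Together with \eqref{eq:lower} this proves (ii). Taking $\Lambda$ to be a small multiple of $1/h$ proves (i).

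For (iii), let $T\subset Z$ be an element at the active vertex found above. By \eqref{eq:close} and \eqref{eq:zone}, $\tilde u-\uT=-r$ is affine on $T$. Its modulus is therefore $\gtrsim h\Lambda$ on a fixed fraction of $T$. As $|T|\gtrsim h^3e^{-C\Lambda}$, the choice $q=\Lambda=1/h$ gives
\[
 \|\tilde u-\uT\|_{L^q(\Omega)}\gtrsim qh\gtrsim q\,\eta\,|\Omega_c|^{1/q},
\]
and $q\to\infty$ as $h\to0$.
\qed
\end{proof}

The meshes of Theorem~\ref{th:lower} are not obtained by bisection, and we make no claim about the meshes generated by the adaptive loop of \cite{AORS}. The theorem shows that a three-dimensional convergence theory for this scheme must use more than shape regularity and $h_\T\to0$. It also shows that the reliability of the estimator of \cite{AORS} rests on $\E_u$, since the residual terms do not detect the error. On the same meshes the postprocessed control is accurate: by \eqref{eq:states}, $\|\bar u-\tilde u\|_\infty\lesssim h^{1+\sigma}$.

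\section{Example}
\label{sec:example}

Constant data are enough to satisfy \eqref{eq:regular}. Let $\Omega\subset\R^3$ be any convex polyhedron, let $\lambda>0$, and put $m_0=\|S1\|_\infty$. We take
\[
 a=0,\qquad b=1,\qquad f=0,\qquad y_\Omega\equiv M>m_0+\lambda/m_0.
\]
The maximum principle gives $0\le\bar y\le m_0$, and hence
\[
 -\Delta\bar w=\frac{M-\bar y}\lambda\ge\frac{M-m_0}\lambda>\frac1{m_0}.
\]
Thus $\bar w$ is superharmonic, and comparison with $S1$ gives $\max\bar w>1$. Choose an open ball in $\{\bar w>1\}$ that touches the boundary of this set at a point $x_0$. Then $\bar w(x_0)=1$, so $x_0\in\Omega$, and Hopf's lemma gives $\nabla\bar w(x_0)\ne0$.

Theorem~\ref{th:lower} therefore applies. For this fixed problem the max-norm control error is $O(h)$ on $\T_h$. On the refinements $\T(h,1/h)$, which have only a bounded multiple of the number of elements of $\T_h$, it does not tend to zero.

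\begin{thebibliography}{99}

\bibitem{AORS}
Allendes, A., Ot\'arola, E., Rankin, R., Salgado, A.J.: Maximum--norm a posteriori error estimates for an optimal control problem. arXiv:1711.06707 (2017)

\bibitem{BY}
Bank, R.E., Yserentant, H.: On the $H^1$-stability of the $L_2$-projection onto finite element spaces. Numer. Math. \textbf{126}, 361--381 (2014)

\bibitem{BV}
Becker, R., Vexler, B.: Optimal control of the convection-diffusion equation using stabilized finite element methods. Numer. Math. \textbf{106}, 349--367 (2007)

\bibitem{Casas}
Casas, E.: Using piecewise linear functions in the numerical approximation of semilinear elliptic control problems. Adv. Comput. Math. \textbf{26}, 137--153 (2007)

\bibitem{CT}
Crouzeix, M., Thom\'ee, V.: The stability in $L_p$ and $W^1_p$ of the $L_2$-projection onto finite element function spaces. Math. Comp. \textbf{48}, 521--532 (1987)

\bibitem{DK}
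Demlow, A., Kopteva, N.: Maximum-norm a posteriori error estimates for singularly perturbed elliptic reaction-diffusion problems. Numer. Math. \textbf{133}, 707--742 (2016)

\bibitem{DST}
Diening, L., Storn, J., Tscherpel, T.: On the Sobolev and $L^p$-stability of the $L^2$-projection. SIAM J. Numer. Anal. \textbf{59}, 2571--2607 (2021)

\bibitem{DDW}
Douglas Jr., J., Dupont, T., Wahlbin, L.: The stability in $L^q$ of the $L^2$-projection into finite element function spaces. Numer. Math. \textbf{23}, 193--197 (1975)

\bibitem{EG}
Edelsbrunner, H., Grayson, D.R.: Edgewise subdivision of a simplex. Discrete Comput. Geom. \textbf{24}, 707--719 (2000)

\bibitem{GLRS}
Guzm\'an, J., Leykekhman, D., Rossmann, J., Schatz, A.H.: H\"older estimates for Green's functions on convex polyhedral domains and their applications to finite element methods. Numer. Math. \textbf{112}, 221--243 (2009)

\bibitem{Kopteva}
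Kopteva, N.: Logarithm cannot be removed in maximum norm error estimates for linear finite elements in 3D. Math. Comp. \textbf{88}, 1527--1532 (2019)

\bibitem{LV}
Leykekhman, D., Vexler, B.: Finite element pointwise results on convex polyhedral domains. SIAM J. Numer. Anal. \textbf{54}, 561--587 (2016)

\bibitem{MR}
Meyer, C., R\"osch, A.: $L^\infty$-estimates for approximated optimal control problems. SIAM J. Control Optim. \textbf{44}, 1636--1649 (2005)

\bibitem{Oswald}
Oswald, P.: A counterexample concerning the $L_2$-projector onto linear spline spaces. Math. Comp. \textbf{77}, 221--226 (2008)

\end{thebibliography}

\end{document}
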